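# The exact regularity estimate for set-valued mappings approximated by a bounded convex set of operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider set-valued mappings between Banach spaces which have closed graph and a given convex domain, and which are strictly approximated near a point, up to an error $\beta$, by a bounded convex set $\mathcal A$ of linear operators. We find the least possible modulus of surjection of such a mapping. It equals $\max\{\Theta(\mathcal A)-\beta,0\}$, where $\Theta(\mathcal A)$ is a weak\* fragmentation constant depending only on $\mathcal A$, the domain, and the point. Suppose that the norm closure of each adjoint orbit $\mathcal A^*y^*$ is weak\* closed. We then deduce the estimate of Cibulka and Fabian when the target space is Asplund, or the source space is a subspace of a weakly compactly generated space, or all orbits $\mathcal Ah$ are relatively compact. In general that estimate fails, even for sets compact in the weak operator topology.

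**Key Words.** linear openness, modulus of surjection, strict prederivative, fragmentability, Asplund space, weakly compactly generated space, weak operator topology

**AMS Subject Classification (2020)** 49J53, 49J52, 46B22, 46B26.

## 1 Introduction

A basic task of regularity theory is to estimate the rate of openness of a mapping from an approximation of it; see [12, 16]. In the Lyusternik–Graves theorem the approximation is one surjective operator. Convex sets of operators were used by B.H. Pourciau [20] in finite dimensions, by M. Fabian and D. Preiss [6] in reflexive spaces, and by Z. Páles [17] under a compactness assumption. Homogeneous approximations go back to A.D. Ioffe [10] and were extended to set-valued mappings in [18]. Single-valued mappings with convex domains are treated in [2]. The later pseudo-Jacobian theorems [9, 13] concern single-valued mappings satisfying a chain rule condition.

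Our starting point is a theorem of R. Cibulka and M. Fabian [1, Theorem 3.11]. Let $F:X\rightrightarrows Y$ have closed graph and closed convex domain $K$, and let $\bar y\in F(\bar x)$. Suppose that a convex set $\mathcal A$ of operators satisfies

$$F(x)\cap B(\bar y,r)\subset F(x')+\mathcal A(x-x')+\beta\|x-x'\|B_Y\quad\text{for all } x,x'\in K\cap B(\bar x,r),\tag{1}$$

$$\varepsilon(\varrho+\beta)B_Y\subset A\big(\varepsilon B_X\cap(K-\bar x)\big)\quad\text{for all }A\in\mathcal A.\tag{2}$$

The theorem asserts that the modulus of surjection $\operatorname{sur}F(\bar x,\bar y)$ is at least $\varrho$ under any of six additional assumptions, each of which makes $\mathcal A$ bounded. These combine compactness properties of $\mathcal A$ with reflexivity, separability, or the requirement that $F$ be upper semicontinuous with compact convex values.

We replace this list by an exact formula. For arbitrary Banach spaces and every bounded convex $\mathcal A$, Theorem 3.3 gives the *minimum* of $\operatorname{sur}F(\bar x,\bar y)$ over all closed-graph mappings with domain $K$ that satisfy (1). It therefore yields a necessary and sufficient condition on $\mathcal A$ for the estimate to hold in this class. We make no claim of optimality within the smaller class of single-valued mappings.

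Evaluating the formula gives Corollary 3.5, which imposes no semicontinuity on $F$, no compactness or convexity on its values, and no smoothness or separability on the spaces. It contains all six cases of [1], the last after a necessary correction (Remark 3.6).

Section 2 collects the known tools. The new results are in Section 3, each followed by comments on related work.

**Notations and terminology.** $X$ and $Y\ne\{0\}$ are real Banach spaces. We write $B(x,r)$ for a closed ball, $B_X$ and $S_X$ for the closed unit ball and the unit sphere, and $\mathcal L(X,Y)$ for the bounded linear operators. For $\mathcal A\subset\mathcal L(X,Y)$ put $\mathcal Ah:=\{Ah:A\in\mathcal A\}$ and $\mathcal A^*y^*:=\{A^*y^*:A\in\mathcal A\}$. A *piece* of a subset $D$ of a dual space is a nonempty relatively weak\* open subset of $D$. The abbreviations WCG, SOT and WOT stand for weakly compactly generated, strong operator topology and weak operator topology.

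## 2 Background from regularity theory and convexity

The modulus $\operatorname{sur}F(\bar x,\bar y)$ is the supremum of those $c>0$ for which $B(y,ct)\subset F(B(x,t))$ for all $(x,y)\in\operatorname{gph}F$ in some neighborhood of $(\bar x,\bar y)$ and all $t$ in some interval $(0,t_0)$. It is $0$ if no such $c$ exists. We use the following form of Graves' iteration; compare [1, Proposition 2.2].

**Proposition 2.1.** *Let $F:X\rightrightarrows Y$ have closed graph, let $0\in F(0)$, $\eta>0$, and $0<c'<c$. Assume that whenever $(x,v)\in\operatorname{gph}F$, $y\in Y$, and $\|x\|,\|v\|,\|y\|<\eta$, there is $(x',v')\in\operatorname{gph}F$ with*
$$\|x'-x\|+c\|y-v'\|\le c'\|y-v\|.$$
*Then $\operatorname{sur}F(0,0)\ge1/c$.*

*Proof.* Let $(x_0,v_0)\in\operatorname{gph}F$, $y\in Y$ and $d_0:=\|y-v_0\|$ satisfy $\|x_0\|+cd_0<\eta$ and $\|v_0\|+2d_0<\eta$. Inductively we obtain $(x_n,v_n)\in\operatorname{gph}F$ such that, with $d_n:=\|y-v_n\|$,
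$$d_{n+1}\le(c'/c)d_n,\qquad\|x_{n+1}-x_n\|\le c(d_n-d_{n+1}).$$
These inequalities keep $\|x_n\|$ and $\|v_n\|$ below $\eta$. They also give $v_n\to y$ and $x_n\to x\in B(x_0,cd_0)$. Hence $y\in F(x)$. □

We need three classical facts; see [3], [8] and [19], respectively.

* **(F1)** (Choquet's lemma.) Let $e$ be an extreme point of a weak\* compact convex set $Q\subset Y^*$, and let $W\ni e$ be weak\* open. There are $u\in Y$ and $a\in\mathbb R$ with $e\in\{y^*\in Q:\langle y^*,u\rangle>a\}\subset W$.
* **(F2)** (Minimax theorem.) If $N\subset X^*$ is weak\* compact and convex, $C\subset X$ is convex, and both are nonempty, then $\min_{x^*\in N}\sup_{h\in C}\langle x^*,h\rangle=\sup_{h\in C}\min_{x^*\in N}\langle x^*,h\rangle$.
* **(F3)** $Y$ is Asplund if and only if every nonempty weak\* compact subset of $Y^*$ has pieces of arbitrarily small diameter.

## 3 Regularity statements

From now on, $\mathcal A\subset\mathcal L(X,Y)$ is nonempty, bounded and convex, $\mu:=\sup_{A\in\mathcal A}\|A\|$, and $C$ is a convex set with $0\in C\subset B_X$.

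Let $\vartheta(\mathcal A,C)$ be the supremum of all $\varrho\ge0$ with the following property: *for every nonempty weak\* compact $D\subset Y^*$ there are a piece $U$ of $D$ and an $h\in C$ such that*

$$\langle y^*,Ah\rangle\ge\varrho\|y^*\|\quad\text{for all }y^*\in U\text{ and }A\in\mathcal A.\tag{3}$$

Testing only singletons $D$ gives the usual dual constant (compare [1, (21)])
$$\sigma(\mathcal A,C):=\inf_{y^*\in S_{Y^*}}\ \sup_{h\in C}\ \inf_{A\in\mathcal A}\langle y^*,Ah\rangle.$$
Thus $0\le\vartheta(\mathcal A,C)\le\sigma(\mathcal A,C)\le\mu$. Given a convex set $K\subset X$ and $\bar x\in K$, put
$$C_\varepsilon:=B_X\cap\varepsilon^{-1}(K-\bar x),\qquad\Theta(\mathcal A):=\sup_{\varepsilon>0}\vartheta(\mathcal A,C_\varepsilon).$$
If $\bar x\in\operatorname{int}K$, then $\Theta(\mathcal A)=\vartheta(\mathcal A,B_X)$.

The first proposition replaces the differentiation of the norm and the fixed point arguments of [1].

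**Proposition 3.1.** *Let $0<\varrho<\vartheta(\mathcal A,C)$ and $\gamma\ge0$. Let $\varphi$ be a Lipschitz function on a nonempty open convex set $\Omega\subset Y$. Assume that for each $y\in\Omega$ and $h\in C$,*
$$\inf_{A\in\mathcal A}\varphi(y+tAh)\le\varphi(y)+\gamma t\quad\text{for all sufficiently small }t>0.\tag{4}$$
*Then $\varphi$ is $(\gamma/\varrho)$-Lipschitz.*

*Proof.* For $w\in Y$ define
$$p(w):=\sup\big\{t^{-1}(\varphi(y+tw)-\varphi(y)):\ t>0,\ y\in\Omega,\ y+tw\in\Omega\big\}.$$
The function $p$ is positively homogeneous, and $|p|$ is bounded by a multiple of the norm. It is also subadditive. Indeed, a segment in $\Omega$ with direction $w_1+w_2$ can be replaced by a fine zigzag in $\Omega$ with the same endpoints and directions $w_1,w_2$. Hence $p$ is the support function of a weak\* compact convex set $Q\subset Y^*$. By the Krein–Milman theorem, $p(w)=\sup_{e\in\operatorname{ext}Q}\langle e,w\rangle$.

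Suppose that the conclusion fails. Then $p(u_0)>c>\gamma/\varrho$ for some $u_0\in S_Y$ and some $c$. Let $D$ be the weak\* closure of the nonempty set $E:=\{e\in\operatorname{ext}Q:\langle e,u_0\rangle>c\}$. Take $h\in C$ and a weak\* open set $W$ meeting $D$ such that (3) holds on $W\cap D$. Then $W$ meets $E$, and we may assume that $\langle\cdot,u_0\rangle>c$ on $W$. Consequently
$$\langle e,Ah\rangle\ge\varrho c\quad\text{for all }e\in W\cap\operatorname{ext}Q\text{ and }A\in\mathcal A.$$

By (F1) there are $u\in Y$ and $a<p(u)$ such that $\langle\cdot,u\rangle\le a$ on $Q\setminus W$. Multiplying $u$ and $a$ by a large number, we arrange that
$$p(u)-a\ge\varrho c+\mu\sup_{y^*\in Q}\|y^*\|.$$
Considering separately the extreme points inside and outside $W$, we get
$$p(u-Ah)\le p(u)-\varrho c\quad\text{for all }A\in\mathcal A.$$

Fix $\eta\in(0,\varrho c-\gamma)$. On some segment in $\Omega$ with direction $u$, the difference quotient of $\varphi$ exceeds $p(u)-\eta$. Since $\varphi$ is absolutely continuous on this segment, its derivative in the direction $u$ exists and exceeds $p(u)-\eta$ at some $y\in\Omega$. For all small $t>0$ and all $A\in\mathcal A$ we then have
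$$\varphi(y+tAh)\ge\varphi(y+tu)-t\,p(u-Ah)\ge\varphi(y)+t(\varrho c-\eta).$$
This contradicts (4). □

The idea of almost maximizing a directional derivative in the direction that defines a weak\* slice comes from the differentiability theory of Lipschitz functions; see [4, 7, 15]. Here the slice need not have small diameter.

**Proposition 3.2.** *Let $\varrho>\vartheta(\mathcal A,C)$ and $\delta\in(0,1)$. There are $u\in S_Y$ and a nonempty weak\* compact $D\subset B_{Y^*}$ such that $\langle\cdot,u\rangle\ge1-\delta$ on $D$ and*
$$\inf\{\langle y^*,Ah\rangle:\ y^*\in U,\ A\in\mathcal A\}<\varrho\quad\text{for every piece }U\text{ of }D\text{ and every }h\in C.\tag{5}$$

*Proof.* There is a nonempty weak\* compact set $D_1$ for which (3) fails for all pieces and all $h\in C$. Clearly $D_1\ne\{0\}$, so we may rescale it to have $\sup_{D_1}\|\cdot\|=1$. Choose $u\in S_Y$ such that $\{y^*\in D_1:\langle y^*,u\rangle>1-\delta\}$ is nonempty, and let $D$ be the weak\* closure of this set. Every piece of $D$ contains a piece of $D_1$, which gives (5). □

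We come to the main result.

**Theorem 3.3.** *Let $X$ and $Y\neq\{0\}$ be Banach spaces, and let $\mathcal A\subset\mathcal L(X,Y)$ be nonempty, bounded and convex. Let $K\subset X$ be convex, $(\bar x,\bar y)\in K\times Y$, and $\beta\ge0$.*

*(i) If $F:X\rightrightarrows Y$ has closed graph, $\operatorname{dom}F=K$, $\bar y\in F(\bar x)$, and (1) holds for some $r>0$, then*
$$\operatorname{sur}F(\bar x,\bar y)\ge\max\{\Theta(\mathcal A)-\beta,0\}.$$

*(ii) If $K$ is closed, then equality holds for some such $F$, which moreover satisfies (1) for every $r>0$.*

*Proof.* We may assume that $\bar x=0$ and $\bar y=0$. Put $\mathcal A_\beta:=\mathcal A+\beta B_{\mathcal L(X,Y)}$. By the Hahn–Banach theorem, $\mathcal A_\beta h=\mathcal Ah+\beta\|h\|B_Y$ for all $h\in X$.

**Lemma 1.** $\Theta(\mathcal A_\beta)=\max\{\Theta(\mathcal A)-\beta,0\}$.

*Proof.* Condition (3) for $\mathcal A_\beta$ says that
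$$\langle y^*,Ah\rangle\ge(\varrho+\beta\|h\|)\|y^*\|\quad\text{for all }y^*\in U\text{ and }A\in\mathcal A.\tag{6}$$
Since $\|h\|\le1$, this gives the inequality "$\ge$".

Conversely, let $0<\varrho<\vartheta(\mathcal A_\beta,C_\varepsilon)$; then $\varrho\le\mu$. Given $D$, take $U$ and $h\in C_\varepsilon$ as in (6). If $U\ne\{0\}$, then $\|h\|\ge\varrho/\mu$, so $h/\|h\|\in C_{\varepsilon\varrho/\mu}$ by convexity of $K$. This unit vector satisfies (3) for $\mathcal A$ with the constant $\varrho+\beta$. If $U=\{0\}$, any vector does. Hence $\Theta(\mathcal A)\ge\varrho+\beta$. □

Replacing $\mathcal A$ by $\mathcal A_\beta$, we assume for the rest of the proof that $\beta=0$.

*Proof of (i).* We may suppose that $\Theta(\mathcal A)>0$. Take any $\varepsilon>0$ and $\varrho$ with $0<\varrho<\vartheta(\mathcal A,C_\varepsilon)$, and any $c>1/\varrho$. It suffices to show that $\operatorname{sur}F(0,0)\ge1/c$. Choose $\delta>0$ and then $\eta>0$ such that
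$$\gamma:=1+\delta+c\mu\delta<c\varrho,\qquad(1+2c)\eta\le\min\{\delta\varepsilon,r/2\},\qquad3\eta\le r.$$
Let $\Omega:=\{y\in Y:\|y\|<\eta\}$. Fix $(x_0,y_0)\in\operatorname{gph}F$ with $\|x_0\|,\|y_0\|<\eta$ and define
$$\varphi(y):=\inf\{\|x-x_0\|+c\|y-v\|:\ (x,v)\in\operatorname{gph}F\},\qquad y\in Y.$$
This function is $c$-Lipschitz, vanishes at $y_0$, and is less than $2c\eta$ on $\Omega$.

We verify (4). Let $y\in\Omega$, $h\in C_\varepsilon$, and $0<t\le\min\{\varepsilon,r/(2+2\delta)\}$. Take any $(x,v)\in\operatorname{gph}F$ with $\|x-x_0\|+c\|y-v\|<2c\eta$. Then $\|x\|\le\min\{\delta\varepsilon,r/2\}$ and $\|v\|\le r$. The point
$$x':=x+t(h-x/\varepsilon)=(1-t/\varepsilon)x+(t/\varepsilon)\,\varepsilon h$$
belongs to $K$, and $\|x'-x\|\le t(1+\delta)\le r/2$. By (1), there is $A\in\mathcal A$ such that $v':=v+A(x'-x)\in F(x')$. Since $\|v'-v-tAh\|\le t\mu\delta$, we obtain
$$\varphi(y+tAh)\le\|x'-x_0\|+c\|y+tAh-v'\|\le\|x-x_0\|+c\|y-v\|+\gamma t.$$
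Taking the infimum over $(x,v)$ gives (4).

Proposition 3.1 now yields $\varphi(y)\le(\gamma/\varrho)\|y-y_0\|$ for all $y\in\Omega$. As $(x_0,y_0)$ was arbitrary, Proposition 2.1 applies with any $c'\in(\gamma/\varrho,c)$. This proves (i).

*Proof of (ii).* Fix $A_0\in\mathcal A$. Call a set $M\subset X\times Y$ *viable* if for each $(x,y)\in M$ and $h\in X$ there is $A\in\mathcal A$ with $(x+h,y+Ah)\in M$. We first construct an example at a single scale.

**Lemma 2.** *If $\varrho'>\vartheta(\mathcal A,C)$, there are $u\in S_Y$ and a closed viable cone $M\ni(0,0)$ such that $(h,\varrho'u)\notin M$ for all $h\in C$.*

*Proof.* Choose $\varrho$ and $\lambda,\delta\in(0,1)$ with
$$\vartheta(\mathcal A,C)+2\lambda\mu<\varrho<(1-\delta)\varrho',$$
and put $\mathcal A':=(1-\lambda)\mathcal A+\lambda A_0$. Each element of $\mathcal A$ is within $2\lambda\mu$ of $\mathcal A'$, so $\vartheta(\mathcal A',C)<\varrho$. Let $u$ and $D$ be given by Proposition 3.2 for $\mathcal A'$.

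For a piece $U$ of $D$, let $N_U\subset\mu B_{X^*}$ be the weak\* closed convex hull of $\{A^*y^*:A\in\mathcal A',\,y^*\in U\}$. By (5) and (F2), it meets the weak\* closed set $P:=\{x^*:\sup_{h\in C}\langle x^*,h\rangle\le\varrho\}$. Define
$$\Gamma_0:=\{(x^*,y^*)\in P\times D:\ x^*\in N_U\text{ for every piece }U\ni y^*\}.$$
This set is bounded and weak\* closed, hence weak\* compact. For fixed $y^*\in D$, the compact sets $P\cap N_U$ with $U\ni y^*$ have the finite intersection property. So the projection $\pi(x^*,y^*):=y^*$ maps $\Gamma_0$ onto $D$.

By Zorn's lemma there is a minimal weak\* compact $\Gamma\subset\Gamma_0$ with $\pi(\Gamma)=D$. Put
$$\psi(x,y):=\min_{(x^*,y^*)\in\Gamma}\big(\langle y^*,y\rangle-\langle x^*,x\rangle\big),\qquad M:=\{\psi\le0\}.$$
The function $\psi$ is concave, continuous and positively homogeneous. For $h\in C$ we have $\psi(h,\varrho'u)\ge(1-\delta)\varrho'-\varrho>0$. It remains to prove that $M$ is viable.

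Fix $(x,y)\in M$ and $h\in X$, and let $g(A):=\psi(x+h,y+Ah)$. We claim that $\inf_{\mathcal A'}g\le0$. Given $\eta>0$, take a piece $O$ of $\Gamma$ on which $\langle y^*,y\rangle-\langle x^*,x\rangle<\eta$ and on which $\langle x^*,h\rangle$ oscillates by less than $\eta$. By minimality, $U:=D\setminus\pi(\Gamma\setminus O)$ is a piece of $D$. All points of $\Gamma$ above $U$ belong to $O$.

Pick $(x_0^*,y_0^*)\in\Gamma$ with $y_0^*\in U$. Since $x_0^*\in N_U$, there are $y^*\in U$ and $A\in\mathcal A'$ with $\langle y^*,Ah\rangle<\langle x_0^*,h\rangle+\eta$. Choose $x^*$ with $(x^*,y^*)\in\Gamma$. Both pairs lie in $O$, so
$$g(A)\le\langle y^*,y\rangle-\langle x^*,x\rangle+\langle y^*,Ah\rangle-\langle x^*,h\rangle<3\eta.$$
This proves the claim.

If $g(A_0)\le0$, we are done. Otherwise, the claim and concavity provide $A\in\mathcal A$ with
$$(1-\lambda)g(A)+\lambda g(A_0)\le g\big((1-\lambda)A+\lambda A_0\big)<\lambda g(A_0).$$
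Hence $g(A)<0$. □

Next we combine the scales. For $n\in\mathbb N$ choose $b_n\in Y$ with $\|b_n\|=4^{-n}$ and put
$$r_n:=4^{-n}/2,\qquad\varrho_n:=\Theta(\mathcal A)+1/n,\qquad\varepsilon_n:=r_n/(1+\varrho_n+\mu).$$
The closed balls $B(b_n,r_n)$ are pairwise disjoint and miss the origin. Let $u_n$ and $M_n$ be given by Lemma 2 for $C_{\varepsilon_n}$ and $\varrho_n$. Consider the disjoint open tubes
$$T_n:=\{(x,y):\|y-A_0x-b_n\|<r_n\}$$
and the closed set
$$G:=(X\times Y)\setminus\bigcup_n\{(x,y)\in T_n:\ (x,y-b_n)\notin M_n\}.$$

We show that $G$ is viable. Let $(x,y)\in G$ and $h\in X$. If $(x,y)$ lies in no tube, then neither does $(x+h,y+A_0h)$, so this point is in $G$.

Suppose that $(x,y)\in T_n$. Then $(x,y-b_n)\in M_n$, so $(x+h,y+Ah-b_n)\in M_n$ for some $A\in\mathcal A$. If $(x+h,y+Ah)\in T_n$, this point belongs to $G$. If not, recall that $(x+h,y+A_0h)\in T_n$. Some $A'$ in the segment $[A_0,A]\subset\mathcal A$ then satisfies
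$$\|y+A'h-A_0(x+h)-b_n\|=r_n.$$
Thus $(x+h,y+A'h)$ lies in no tube and belongs to $G$.

Define $F$ by $\operatorname{gph}F:=G\cap(K\times Y)$. Its graph is closed, and $A_0x\in F(x)$ for all $x\in K$. In particular, $\operatorname{dom}F=K$ and $0\in F(0)$. Viability gives (1) for every $r>0$.

Finally, $b_n\in F(0)$ because $(0,0)\in M_n$. If $x\in K\cap\varepsilon_nB_X$, then $x/\varepsilon_n\in C_{\varepsilon_n}$. Therefore $(x,\varepsilon_n\varrho_nu_n)\notin M_n$, while $(x,b_n+\varepsilon_n\varrho_nu_n)\in T_n$. This means that
$$b_n+\varepsilon_n\varrho_nu_n\notin F(B(0,\varepsilon_n)).$$
Since $b_n\to0$, $\varepsilon_n\to0$ and $\varrho_n\to\Theta(\mathcal A)$, we conclude that $\operatorname{sur}F(0,0)\le\Theta(\mathcal A)$. □

The passage to a minimal $\Gamma$ is the standard device of minimal usco mappings [19]. Sets defined by concave functions were used to detect non-Asplund spaces in [5].

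We now evaluate the constant in three situations.

**Theorem 3.4.** *We have $\vartheta(\mathcal A,C)=\sigma(\mathcal A,C)$ under each of the following assumptions:*

*(a) $Y$ is Asplund;*

*(b) $X$ is a subspace of a WCG space;*

*(c) $\mathcal Ah$ is relatively norm compact for every $h\in X$.*

*Proof.* Suppose that $\vartheta(\mathcal A,C)<\sigma(\mathcal A,C)$; in particular $\mu>0$. Choose $\varrho$, $\varrho_1$ and $\delta\in(0,1)$ with
$$\vartheta(\mathcal A,C)<\varrho<\varrho_1<(1-\delta)\sigma(\mathcal A,C),$$
and take $D$ from Proposition 3.2. For each $y^*\in D$ there is $h(y^*)\in C$ such that $\langle y^*,Ah(y^*)\rangle\ge\varrho_1$ for all $A\in\mathcal A$.

Under (a), $D$ has a piece $U$ of diameter at most $(\varrho_1-\varrho)/\mu$. For any $y_0^*\in U$, the vector $h(y_0^*)$ violates (5).

Under (c), fix $y_0^*\in D$. The function $y^*\mapsto\inf_{A\in\mathcal A}\langle y^*,Ah(y_0^*)\rangle$ is weak\* continuous on $D$. It therefore exceeds $\varrho$ on a piece, again contrary to (5).

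Assume (b), and let $Z\supset X$ be WCG. There is a weakly compact set $L\subset Z$ such that $\bigcup_m mL$ is dense in $Z$. Put $\eta:=(\varrho_1-\varrho)/(5\mu)$. The sets
$$D_m:=\{y^*\in D:\ h(y^*)\in mL+\eta B_Z\},\qquad m\in\mathbb N,$$
cover $D$. By Baire's theorem, some $D_m$ is dense in a piece $U_0$ of $D$.

Starting with $\mathcal B_0:=\emptyset$, we construct pieces $U_n$ with $\overline{U_n}^{\,w^*}\subset U_{n-1}$, vectors $h_n\in C\cap(mL+\eta B_Z)$, finite $\eta$-nets $E_n$ in $\operatorname{co}\{h_1,\dots,h_n\}$, and increasing finite sets $\mathcal B_n\subset\mathcal A$ such that

$$\langle\cdot,Ah_n\rangle>\varrho_1-\mu\eta\ \text{ on }U_n\quad\text{for every }A\in\mathcal B_{n-1},\tag{7}$$

$$\text{for each }k\in E_n\text{ there is }A\in\mathcal B_n\text{ with }\langle\cdot,Ak\rangle<\varrho\text{ on }U_n.\tag{8}$$

At step $n$, pick $y_n^*\in D_m\cap U_{n-1}$ and let $h_n:=h(y_n^*)$. Then (7) holds on a neighborhood of $y_n^*$. Choose $E_n$ and apply (5) to each $k\in E_n\subset C$ in turn, each time shrinking the piece and adding one operator. A final shrinking gives the inclusion of the closure.

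By compactness there is $y^*\in\bigcap_nU_n$. Choose $\ell_n\in mL$ with $\|h_n-\ell_n\|\le\eta$, and let $\ell$ be a weak cluster point of $(\ell_n)$. By Mazur's theorem some convex combination of the $\ell_n$ is within $\eta$ of $\ell$. Hence $\|k-\ell\|\le3\eta$ for some $n$ and some $k\in E_n$.

Take $A\in\mathcal B_n$ from (8) and extend $A^*y^*$ to $z^*\in\mu B_{Z^*}$. Then $\langle z^*,\ell\rangle<\varrho+3\mu\eta$. On the other hand, (7) gives $\langle z^*,\ell_j\rangle>\varrho_1-2\mu\eta$ for all $j>n$. Thus $\langle z^*,\ell\rangle\ge\varrho_1-2\mu\eta=\varrho+3\mu\eta$, a contradiction. □

**Corollary 3.5.** *Let $F:X\rightrightarrows Y$ have closed graph and convex domain $K$, and let $\bar y\in F(\bar x)$. Let a bounded convex set $\mathcal A$ satisfy (1) and (2) with $r,\varepsilon,\varrho>0$ and $\beta\ge0$. Assume that*

*(W) the norm closure of $\mathcal A^*y^*$ is weak\* closed for every $y^*\in Y^*$,*

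*and that one of (a), (b), (c) in Theorem 3.4 holds. Then $\operatorname{sur}F(\bar x,\bar y)\ge\varrho$.*

*Proof.* Fix $y^*\in S_{Y^*}$. By (2), $\sup_{h\in C_\varepsilon}\langle x^*,h\rangle\ge\varrho+\beta$ for all $x^*$ in $\mathcal A^*y^*$, and hence for all $x^*$ in its norm closure. By (W) and (F2), $\sigma(\mathcal A,C_\varepsilon)\ge\varrho+\beta$. Apply Theorems 3.4 and 3.3(i). □

Condition (W) holds if $X$ is reflexive, or $\mathcal A$ is WOT compact, or $\mathcal A$ is relatively norm compact. Thus (c) covers the cases (c1), (c2), (c3) and (c5) of [1, Theorem 3.11]. The assumptions on $F$ in (c1) and (c2), and the separability in (c5), are superfluous. In particular, SOT compactness of $\mathcal A$ suffices by itself. The reflexive case (c4) falls under (b).

If both spaces are Asplund, one may also use the coderivative criteria in [16, Chapter 4]. Case (c) is close in spirit to the criteria based on approximate coderivatives [11, 14]. The end of the proof of (b) is an interchange of limits in the manner of Grothendieck.

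**Remark 3.6.** In case (c6) of the preprint [1], $X$ is separable, $\mathcal A$ is bounded, and each $\mathcal Ah$ is compact. The proof there uses SOT compactness of $\mathcal A$, which does not follow from these assumptions. Indeed, adapting [1, Remark 3.12(b)], take $X:=C[0,1]$, $Y:=\mathbb R$, and $\mathcal A:=\lambda-\operatorname{co}\{\delta_t:t\in[0,1]\}$, where $\lambda$ is Lebesgue measure. Each $\mathcal Ah$ is a compact interval containing $0$, and each $A\in\mathcal A$ has norm $2$. So $F\equiv0$ satisfies (1) and (2) with $\varrho=\beta=1/2$, although it is not open. Once SOT compactness, or merely (W), is added, (c6) follows from (b).

We finish by showing that $\vartheta$ cannot be replaced by $\sigma$ in general. First, Asplund spaces are exactly the targets for which the two constants always agree.

**Proposition 3.7.** *If $Y$ is not Asplund and $X:=\ell_1(S_{Y^*})$, there is a bounded convex $\mathcal A\subset\mathcal L(X,Y)$ with $\sigma(\mathcal A,B_X)\ge1$ and $\vartheta(\mathcal A,B_X)=0$.*

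*Proof.* By (F3) and the reduction used in Proposition 3.2, there are $\delta\in(0,2/5)$, $u\in S_Y$ and a nonempty weak\* compact $D\subset B_{Y^*}$ such that $\langle\cdot,u\rangle\ge1-\delta$ on $D$ and all pieces of $D$ have diameter greater than $5\delta$. Let $(e_\nu)_{\nu\in S_{Y^*}}$ be the unit vectors of $X$, and put
$$L_\nu:=\{w\in(2+4/\delta)B_Y:\langle\nu,w\rangle=1\},\qquad\mathcal A:=\{A:Ae_\nu\in L_\nu\text{ for all }\nu\}.$$
Clearly $\sigma(\mathcal A,B_X)\ge1$. The set $L_\nu$ meets $2B_Y$, and the norm of $y^*$ on $\ker\nu$ equals the distance $d(y^*,\mathbb R\nu)$. Hence, for either sign,
$$\inf_{w\in L_\nu}\pm\langle y^*,w\rangle\le2-(4/\delta)\,d(y^*,\mathbb R\nu)\quad\text{for all }y^*\in D.$$

Any piece of $D$ contains $y_1^*,y_2^*$ with $\|y_1^*-y_2^*\|>5\delta$. No line $\mathbb R\nu$ is within $\delta$ of both. Indeed, suppose that $\|y_i^*-s_i\nu\|\le\delta$ for $i=1,2$, with the sign of $\nu$ chosen so that $\langle\nu,u\rangle\ge0$. Then $1-2\delta\le s_i\le1+\delta$, which gives $\|y_1^*-y_2^*\|\le5\delta$.

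Summing over the coordinates of $h\in X$, we get
$$\inf_{A\in\mathcal A}\langle y_1^*,Ah\rangle+\inf_{A\in\mathcal A}\langle y_2^*,Ah\rangle\le0.$$
So (3) fails on every piece of $D$ for every $\varrho>0$. □

The next example shows that SOT compactness cannot be weakened to WOT compactness, even for a separable target and a constant mapping.

**Example 3.8.** Let $Y:=C[0,1]$ and $X:=\ell_1(S_{Y^*})$. For each measure $\nu\in S_{Y^*}$ choose $w_\nu\in B_Y$ with $\langle\nu,w_\nu\rangle\ge3/4$. Covering a countable dense set of non-atoms by short intervals, we find a dense open $O_\nu\subset[0,1]$ with $|\nu|(O_\nu)\le1/8$.

Let $\chi_n:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[2^{-n},2^{1-n}]$, and zero outside $[2^{-1-n},2^{2-n}]$. Put $g_{\nu,n}(s):=\chi_n\big(d(s,[0,1]\setminus O_\nu)\big)$. These functions vanish off $O_\nu$ and tend to $0$ pointwise, hence weakly, as $n\to\infty$. At each point of $O_\nu$ one of them equals $1$.

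By Krein's theorem, $L_\nu:=\overline{\operatorname{co}}\{w_\nu\pm2g_{\nu,n}:n\in\mathbb N\}\subset3B_Y$ is weakly compact. By Tychonoff's theorem, the bounded convex set
$$\mathcal A:=\{A:Ae_\nu\in L_\nu\text{ for all }\nu\}$$
is WOT compact. Each $A\in\mathcal A$ satisfies $\|A^*\nu\|\ge\langle\nu,Ae_\nu\rangle\ge1/2$ for all $\nu\in S_{Y^*}$, so $A(B_X)\supset\frac13B_Y$.

Let $F(x):=M:=\{y\in Y:\min y\le0\}$ for all $x\in X$. Fix $y\in M$ and $0\ne h\in X$. By Baire's theorem, the nonempty open set $\{s:y(s)<\|h\|\}$ contains a point $s$ lying in $O_\nu$ for all $\nu$ with $h_\nu\ne0$. For these $\nu$ put $Ae_\nu:=w_\nu-2\operatorname{sgn}(h_\nu)g_{\nu,n}$, where $g_{\nu,n}(s)=1$. For the others put $Ae_\nu:=w_\nu$. Then $(Ah)(s)\le-\|h\|$, so $y+Ah\in M$.

Thus (1) holds for every $\beta\ge0$, and (2) holds whenever $\varrho+\beta\le1/3$. Yet $\operatorname{sur}F(0,0)=0$, because $M$ contains no positive constant function.

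**Remark 3.9.** Condition (W) cannot be omitted from Corollary 3.5 for any non-reflexive $X$, even when $Y=\mathbb R$. This follows from a standard Hahn–Banach argument. Take $x^{**}\in S_{X^{**}}\setminus X$ and
$$\mathcal A:=\{x^*\in X^*:\ \langle x^{**},x^*\rangle=1,\ \|x^*\|\le2/d(x^{**},X)\}.$$
All elements of $\mathcal A$ have norm at least $1$. For a finite-dimensional $E\subset X$, the norm of $x^{**}$ on $E^\perp$ equals $d(x^{**},E)\ge d(x^{**},X)$, so $\mathcal A$ meets $E^\perp$. Hence $F\equiv0$ satisfies (1). Moreover, $0$ lies in the weak\* closure of $\mathcal A$. So the infimum of $\operatorname{sur}A$ over a bounded convex set need not survive SOT or WOT closure. This answers the question in [1, Remark 3.12] negatively for every non-reflexive $X$.

## References

[1] R. Cibulka, M. Fabian, On primal regularity estimates for set-valued mappings, Preprint No. 85-2015, Institute of Mathematics, Czech Academy of Sciences, 2015.

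[2] R. Cibulka, M. Fabian, A.D. Ioffe, On primal regularity estimates for single-valued mappings, J. Fixed Point Theory Appl. 17 (2015) 187–208.

[3] M. Fabian, P. Habala, P. Hájek, V. Montesinos, V. Zizler, Banach Space Theory, Springer, New York, 2011.

[4] M. Fabian, P.D. Loewen, X. Wang, ε-Fréchet differentiability of Lipschitz functions and applications, J. Convex Anal. 13 (2006) 695–709.

[5] M. Fabian, B.S. Mordukhovich, Nonsmooth characterizations of Asplund spaces and smooth variational principles, Set-Valued Anal. 6 (1998) 381–406.

[6] M. Fabian, D. Preiss, A generalization of the interior mapping theorem of Clarke and Pourciau, Comment. Math. Univ. Carolinae 28 (1987) 311–324.

[7] M. Fabian, D. Preiss, On intermediate differentiability of Lipschitz functions on certain Banach spaces, Proc. Amer. Math. Soc. 113 (1991) 733–740.

[8] K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. U.S.A. 39 (1953) 42–47.

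[9] O. Gutú, J.A. Jaramillo, Surjection and inversion for locally Lipschitz maps between Banach spaces, arXiv:1812.00951.

[10] A.D. Ioffe, Nonsmooth analysis: differential calculus of nondifferentiable mappings, Trans. Amer. Math. Soc. 266 (1981) 1–56.

[11] A.D. Ioffe, Metric regularity and subdifferential calculus, Russian Math. Surveys 55 (2000) 501–558.

[12] A.D. Ioffe, Metric regularity. Theory and applications – a survey, arXiv:1505.07920.

[13] J.A. Jaramillo, S. Lajara, Ó. Madiedo, Inversion of nonsmooth maps between Banach spaces, arXiv:1712.00565.

[14] A. Jourani, L. Thibault, Coderivatives of multivalued mappings, locally compact cones and metric regularity, Nonlinear Anal. 35 (1999) 925–945.

[15] J. Lindenstrauss, D. Preiss, A new proof of Fréchet differentiability of Lipschitz functions, J. Eur. Math. Soc. 2 (2000) 199–216.

[16] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I, Springer, Berlin, 2006.

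[17] Z. Páles, Inverse and implicit function theorems for nonsmooth maps in Banach spaces, J. Math. Anal. Appl. 209 (1997) 202–220.

[18] C.H.J. Pang, Generalized differentiation with positively homogeneous maps: applications in set-valued analysis and metric regularity, Math. Oper. Res. 36 (2011) 377–397.

[19] R.R. Phelps, Convex Functions, Monotone Operators and Differentiability, second ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[20] B.H. Pourciau, Analysis and optimization of Lipschitz continuous mappings, J. Optim. Theory Appl. 22 (1977) 311–351.
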